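# Mixtures of Preconditioners: Near-Tight Regret for Switching Optimisers on the ℓ₁ Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Mirror Descent learns $N$ diagonal preconditioners and selects one of them at every step. We ask how much of the power of mirror descent such switching can recover. We study unprojected updates over $T$ rounds, with comparators in the unit $\ell_1$ ball of $\mathbb R^d$ and adaptively chosen gradients in $[-1,1]^d$. Mirror descent has regret $O(\sqrt{T\log d})$ here, while a single preconditioner has regret of order $\sqrt{Td}$ for $T\ge d$. Put $\kappa=1+d/\log(2N)$ and let $T\ge d$. If the matrices are diagonal and are selected deterministically from past gradients, we show that the optimal regret is $\Theta(\sqrt{\kappa T})$ whenever $\log(2N)\le d/\log^2d$. Randomised selection changes the exponent: for every $N\ge d+1$ the optimal regret is $\kappa^{1/4}\sqrt T$, up to powers of $\log d$. This lower bound allows arbitrary matrices, arbitrary step sizes and rules that inspect the current gradient. Thus $d+1$ matrices already reach $\tilde O(d^{1/4}\sqrt T)$, but matching mirror descent up to logarithms takes $\exp(d/\mathrm{polylog}\,d)$ of them.

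## 1 Introduction

Mirror descent adapts to non-Euclidean problems because its effective learning rates depend on the current iterate. The price is an inner optimisation problem at every step, which is inconvenient when the geometry itself is being learned. Gao et al. (2022) avoid this cost in Meta Mirror Descent (MetaMD) by learning diagonal matrices $M_1,\dots,M_N$ and updating
$$\theta_{t+1}=\theta_t-\eta M_{j_t}^{-2}g_t,\qquad j_t=\arg\max_j\ \theta_t^\top M_j^2\theta_t. \tag{1}$$
They motivate (1) by the regret bound of mirror descent, use $N=3$, and leave better parameterisations to future work.

In this work we determine how far that programme can go while it keeps the form of (1): a finite dictionary of matrices and a rule for choosing among them. We work with $\ell_1$ comparators, bounded gradient entries and no projection. This is the standard setting in which mirror descent beats every fixed preconditioner by a polynomial factor.

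We first treat diagonal dictionaries with deterministic rules that select a matrix before seeing the gradient, as (1) does. The best such optimiser improves on gradient descent by a factor of order $\sqrt{\log 2N}$, provided that $T\ge d$ and $\log(2N)\le d/\log^2d$.

One might expect this to be the general answer, since a choice among $N$ matrices carries only $\log_2N$ bits. It is not. Randomly interleaving gradient steps with coordinate steps lowers the dimension factor from $d^{1/2}$ to $\tilde O(d^{1/4})$. Our main lower bound shows that progress then stalls. No polynomial-size dictionary improves the exponent $1/4$, even with full matrices and any selection rule. The same argument gives a distribution of stochastic convex tasks on which every dictionary of size $N$, however it was meta-learned, needs about $\sqrt{d/\log N}$ steps, up to logarithms.

## 2 Related work

The closest result is due to Levy & Duchi (2019, Theorem 4), whose paper was later extended by Cheng, Levy & Duchi. In our setting they show that any fixed positive semidefinite quadratic mirror map has regret $\Omega(\min\{T,\sqrt{Td}\})$. Their argument, inspired by the limits of linear estimators (Donoho et al., 1990), concerns updates that are linear in the gradients. Switching destroys linearity, and our upper bounds show that it also invalidates their conclusion. Gupta et al. (2026) show that naively alternating two mirror maps can give linear regret, and aggregate a portfolio of mirror maps instead. Barakat et al. (2026) obtain linear regret from a non-Hessian metric. Neither work optimises over dictionaries and selection rules.

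Other resource constraints have been studied in online learning. Chen et al. (2020) limit how often the iterate may move. Peng & Rubinstein (2023) limit memory, and find a $\sqrt d$ threshold against adaptive adversaries. We limit neither, and our proof uses singular values in place of communication complexity.

Our algorithm builds on known ideas. Streeter & McMahan (2012) double a learning rate once past gains can pay for it, and Agarwal et al. (2017) use increasing rates to create negative regret terms. Ghai et al. (2020) give larger rates to larger weights. The new ingredient is a budget on the number of doublings, which keeps the dictionary small.

## 3 Mirror Descent and Switching

Throughout, $d\ge3$, logarithms are natural unless marked, and $c,C>0$ are absolute constants that may change between occurrences.

In round $t$ the optimiser holds $\theta_t\in\mathbb R^d$. An adversary who knows the optimiser and all earlier rounds chooses $g_t\in[-1,1]^d$. Adaptivity is natural, since a gradient depends on where it is evaluated. The regret is
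$$\mathrm{Reg}_T=\max_{\|u\|_1\le1}\sum_{t=1}^T\langle g_t,\theta_t-u\rangle=\sum_{t=1}^T\langle g_t,\theta_t\rangle+\Big\|\sum_{t=1}^Tg_t\Big\|_\infty .$$
Entropic mirror descent on the $2d$ vertices of the ball (Kivinen & Warmuth, 1997) guarantees $\mathrm{Reg}_T=O(\sqrt{T\log d})$. Random signs in one coordinate force expected regret at least $c\sqrt T$ on every optimiser. We call this the *basic bound*.

A *switching optimiser* fixes an initial point and a dictionary $P_1,\dots,P_N\in\mathbb R^{d\times d}$, and updates
$$\theta_{t+1}=\theta_t-\eta_tP_{j_t}g_t,\qquad \eta_t\in\mathbb R. \tag{2}$$
It may know $T$. We consider two kinds of rule.

**Committed rules.** The optimiser is deterministic and $j_t$ depends only on $g_1,\dots,g_{t-1}$. The step size may also depend on $g_t$. We write $R_T^{\rm com}(N)$ for the infimum of the worst-case regret over *diagonal* dictionaries and committed rules.

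**Free rules.** Both $j_t$ and $\eta_t$ may depend on $g_1,\dots,g_t$ and on a private random seed. We write $R_T^{\rm free}(N)$ for the infimum of the worst-case expected regret over *arbitrary* dictionaries and free rules. Our lower bounds hold for each fixed value of the seed.

With fixed tie-breaking, update (1) is committed. It need not equal the exact mirror step for a maximum of quadratics, which can cross from one piece to another. Our results concern the update as written.

## 4 The Regret of Switching Optimisers

Both answers are expressed through
$$\kappa=1+\frac d{\log(2N)}.$$

### 4.1 Committed rules

**Theorem 4.1.** *For all $N,T\ge1$,*
$$c\min\{T,\sqrt{\kappa T}\}\ \le\ R_T^{\rm com}(N)\ \le\ C\min\{T,\ \sqrt{\kappa T}+\sqrt T\log d\}.$$

The bounds agree up to constants when $\log(2N)\le d/\log^2d$. In particular, with three matrices the worst-case regret of (1) is at least a constant times that of tuned gradient descent. The proof is in Appendices A and B.

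### 4.2 Free rules

**Theorem 4.2.** *For all $N,T\ge1$,*
$$R_T^{\rm free}(N)\ \ge\ \frac c{\log d}\min\{T,\ \kappa^{1/4}\sqrt T\}.$$
*If $N\ge d+1$, then*
$$R_T^{\rm free}(N)\ \le\ C\min\{T,\ \kappa^{1/4}\sqrt T\,\log^{3/2}d\}.$$
*The upper bound uses only coordinate projections (including the identity), nonnegative step sizes, and a randomised rule that does not inspect the current gradient.*

Hence, for $T\ge d$, regret $\sqrt T\,\mathrm{polylog}\,d$ requires $\log N\ge d/\mathrm{polylog}\,d$. By Theorem 4.1, a dictionary of that size suffices. The proof is in Appendices B–D.

The exponent has a simple explanation. Suppose the optimiser must reach a random $k$-sparse target through noisy gradients. A dense matrix needs about $d/k$ steps to separate the target from the noise. Selecting matrices that point at the target needs about $k/\log N$ steps. Both times equal $\sqrt{d/\log N}$ at $k=\sqrt{d\log N}$, and Lemma C.1 shows that, up to logarithms, no combination is faster. An adversary can then exploit a reaction time of $m$ steps repeatedly, and force regret of about $\sqrt{mT}$.

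### 4.3 An optimiser that attains the bounds

Both upper bounds come from Algorithm 1. It starts as gradient descent with a small rate $p$, and may double the rate of a block of coordinates at most $k$ times in total. Each doubling requires evidence that the block has earned it. More evidence is demanded as the budget runs down.

> **Algorithm 1: Gradient descent with a doubling budget.**
>
> **Input:** $p,V>0$, an integer $k\ge1$, and a partition of $[d]$ into blocks of size at most $s$.
>
> Put $L=\lceil\log_2(2k)\rceil$, $p_l=2^lp$ and $\beta_r=2048/(p\,r(r+1))$. Start with $\theta_1=0$, counter $r=k$, and all blocks at level $0$. For $t=1,\dots,T$:
>
> 1. Let $D_t$ be diagonal, with entry $p_l$ on each block of level $l$.
> 2. Receive $\hat g_t$ and set $\theta_{t+1}=\theta_t-D_t\hat g_t$.
> 3. While $t<T$, $r\ge1$, and some block $B$ of level $l<L$ satisfies
> $$\|\theta_{t+1,B}\|_2^2\ge p_l\beta_r+4p_l^2|B|V,$$
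> *promote* the first such block. That is, split it into two halves in a fixed way (singletons stay whole), give the parts level $l+1$, and decrease $r$ by one.

The committed optimiser runs this on $\hat g_t=g_t$. The randomised optimiser replaces $D_t$ by an unbiased sample, which is a multiple of either the identity or a sparse projection.

## 5 Consequences for Meta-Learning

Meta-learning fits an optimiser to a task distribution, so one may hope that it escapes a worst-case bound. However, the hard tasks can be fixed before the dictionary is learned. We use the criterion of Gao et al. (2022), the cumulative excess loss on a new task.

**Theorem 5.1.** *There is an absolute constant $c_1>0$ with the following property. Suppose $1\le T\le c_1\sqrt{d/\log(Nd)}$. There is a distribution over convex losses $\ell$, depending only on $d$ and $N$, with minimisers satisfying $\|\theta_*\|_1=1$ and unbiased stochastic subgradients in $[-1,1]^d$, such that*
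$$\mathbb E\sum_{t=1}^T\big(\ell(\theta_t)-\ell(\theta_*)\big)\ \ge\ \frac{cT}{\sqrt{\log d}}$$
*for every optimiser of the form (2) whose $N$ matrices and initial point are independent of the test task.*

Entropic mirror descent achieves $O(\sqrt{T\log d})$ on these tasks with no meta-training. For $N\ge d+1$ the range of $T$ is optimal up to logarithms, because Theorem 4.2 makes the sum $o(T/\sqrt{\log d})$ once $T\gg\sqrt\kappa\log^4d$. The proof is in Appendix D.

## 6 Conclusion

We measured how well switching among preconditioners can imitate mirror descent on the $\ell_1$ ball. For $T\ge d$ and polynomial dictionaries of size at least $d+1$, the optimal exponent of $d$ is $1/2$ for committed diagonal rules and $1/4$ for free rules.

Some limitations remain. For free rules with $N\le d$ we prove a lower bound but no matching upper bound. The committed lower bound assumes diagonal matrices. Projections and momentum lie outside model (2). Finally, $N$ measures storage only when the matrices are listed explicitly, as in MetaMD. Algorithm 1 generates its dictionary implicitly, which suggests learning such a generator in place of a list.

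## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence. arXiv:2605.26373, 2026.
- L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Annals of Statistics, 1990.
- B. Gao, H. Gouk, H. B. Lee, T. Hospedales. Meta Mirror Descent: optimiser learning for fast convergence. arXiv:2203.02711, 2022.
- U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.
- S. Gupta, J. Moondra, M. Singh. Block-norm geometries for online mirror descent with sparse losses. arXiv:2602.13177, 2026.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
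- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
- D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. NeurIPS, 2019. Extended with C. Cheng as *Geometry, computation, and optimality in stochastic optimization*, arXiv:1909.10455.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673, 2023.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability, 2013.
- M. Streeter, H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. NeurIPS, 2012.

## Appendix

Auxiliary notation is local to each appendix, except that Appendix D continues Appendix C. We use two published inequalities.

**(H)** Let $w_1,\dots,w_d\in[0,1]$ have mean $\bar w$, and let $S$ be a uniform $k$-subset of $[d]$. Then $\Pr[\sum_{i\in S}w_i>k(\bar w+x)]\le e^{-2kx^2}$ for $x>0$ (Hoeffding, 1963).

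**(RV)** If $\|A\|_{\rm op}\le1$ and $\xi$ has independent uniform signs, then $\Pr\big[\,|\|A\xi\|_2-\|A\|_F|>x\,\big]\le2e^{-c_0x^2}$ for $x>0$, with $c_0>0$ absolute (Rudelson & Vershynin, 2013, Theorem 2.1).

## A Proof of the Lower Bound in Theorem 4.1

Put $k=\lceil8\log(2N)\rceil$. If $k>d/8$, then $\kappa\le C$ and the basic bound suffices. So assume $k\le d/8$, which gives $d/k\ge c\kappa$.

Let $F_j$ index the $\lfloor d/2\rfloor$ diagonal entries of $P_j$ of largest modulus. By (H) and $Ne^{-k/8}<1$, some $k$-set $S$ satisfies $|S\setminus F_j|\ge k/4$ for all $j$. Also $|F_j\setminus S|\ge d/4$.

Let $\delta=\min\{1,\sqrt{d/(8kT)}\}$ and $y_i=\mathrm{sign}(\theta_{1,i})$, where $\mathrm{sign}(0)=1$. The adversary can compute $j_t$, and plays
$$g_{t,i}=\begin{cases}\mathrm{sign}(\theta_{t,i}),&i\notin S,\\ \delta y_i,&i\in S\setminus F_{j_t},\\ 0,&i\in S\cap F_{j_t}.\end{cases}$$
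Write $a_t=|\eta_t|\min_{i\in F_{j_t}}|(P_{j_t})_{ii}|$ and $A=\sum_{t<T}a_t$. The optimiser's loss outside $S$ is
$$\sum_t\sum_{i\notin S}|\theta_{t,i}|\ \ge\ \frac12\sum_{t<T}\sum_{i\notin S}|\theta_{t+1,i}-\theta_{t,i}|\ \ge\ \frac{dA}8.$$
Each coordinate in $S$ moves by at most $\delta a_t$ in round $t$, so $y_i\theta_{t,i}\ge-\delta A$. The loss on $S$ is therefore at least $-\delta^2kTA\ge-dA/8$, and the total loss is nonnegative.

Finally, $\sum_{i\in S}y_i\sum_tg_{t,i}\ge\delta kT/4$. Hence $\mathrm{Reg}_T\ge\|\sum_tg_t\|_\infty\ge\delta T/4$. ∎

## B Proofs of the Upper Bounds

Staying at $0$ gives regret at most $T$, so we need only the other term in each minimum.

**Lemma B.1.** *If $\|\hat g_t\|_\infty\le\sqrt V$ for all $t$, the regret of Algorithm 1 on $(\hat g_t)$ is at most*
$$\frac12\sum_t\hat g_t^\top D_t\hat g_t-\frac V2\,\mathrm{tr}(D_T-pI)+\frac{257}{pk}+12\sqrt{sV}+3L\sqrt V.$$

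*Proof.* Put $W_t=D_t^{-1}-D_{t+1}^{-1}\succeq0$ for $t<T$, and $W_T=D_T^{-1}$. Expanding $\theta_{t+1}^\top D_t^{-1}\theta_{t+1}$ and summing by parts gives
$$\sum_t\langle\hat g_t,\theta_t-u\rangle=\frac12\sum_t\hat g_t^\top D_t\hat g_t+\Gamma-\frac14\sum_t\theta_{t+1}^\top W_t\theta_{t+1}, \tag{3}$$
where $\Gamma=\sum_t\big(u^\top W_t\theta_{t+1}-\frac14\theta_{t+1}^\top W_t\theta_{t+1}\big)$. It suffices to take $u=\pm e_i$. Let $r$ be the final value of the counter.

Promoting $B$ from level $l$ adds $1/(2p_l)$ to $W_t$ on $B$, and raises the trace of the preconditioner by $p_l|B|$. The promotion test therefore yields
$$\frac14\sum_t\theta_{t+1}^\top W_t\theta_{t+1}\ \ge\ \frac18\sum_{r'=r+1}^k\beta_{r'}+\frac V2\,\mathrm{tr}(D_T-pI). \tag{4}$$
The first term on the right telescopes to $\frac{256}p\big(\frac1{r+1}-\frac1{k+1}\big)$.

For each level $l$ visited by coordinate $i$, let $x_l$ be the modulus of that coordinate when it leaves level $l$ or the run ends. Since $x-x^2/4\le\min\{x,1\}$, we have $\Gamma\le\sum_l\min\{x_l,1\}/p_l$. If $r=0$, this gives $\Gamma\le2/p$.

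Suppose $r\ge1$. A block of level $l$ has size at most $s_l=s2^{-l}+1$. At the start of every round, each block of level below $L$ fails the promotion test, and the threshold then in force uses some $\beta_{r'}\le\beta_r$. If coordinate $i$ has level $l'<L$ during round $t$, it follows that
$$|\theta_{t+1,i}|\le\sqrt{p_{l'}\beta_r}+2p_{l'}\sqrt{s_{l'}V}+p_{l'}\sqrt V\le\sqrt{p_{l'}\beta_r}+3p_{l'}\sqrt{s_{l'}V}.$$
The right side increases with $l'$. Thus $x_l/p_l\le\sqrt{\beta_r/p_l}+3\sqrt{s_lV}$ for $l<L$, even if several promotions occur in one round. Summing, and using $4\sqrt{\beta_r/p}\le256/(p(r+1))$, gives
$$\Gamma\le\frac{256}{p(r+1)}+12\sqrt{sV}+3L\sqrt V+\frac1{p_L}.$$
This also holds for $r=0$. Combine it with (3), (4) and $p_L\ge pk$. ∎

**Committed rules.** For $N<8$, gradient descent gives $O(\sqrt{dT})$, which suffices. Otherwise let $k=\min\{d,\lfloor\frac13\log_2N\rfloor\}$, so that $d/k\le C\kappa$. Start from at most $k$ blocks of size at most $s=\lceil d/k\rceil$. Take $\hat g_t=g_t$, $V=T$ and $p=(kdT)^{-1/2}$.

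The blocks created so far form a forest with at most $3k$ nodes. Recording in preorder which nodes were promoted determines the forest, and hence $D_t$. So $D_t$ ranges over a fixed set of at most $2^{3k}\le N$ diagonal matrices, and it is determined by past gradients. Since $\sum_tg_t^\top D_tg_t\le T\,\mathrm{tr}D_T$, Lemma B.1 gives
$$\mathrm{Reg}_T\le\frac{pdT}2+\frac{257}{pk}+12\sqrt{sT}+3L\sqrt T\le C\big(\sqrt{\kappa T}+\sqrt T\log d\big).\qquad∎$$

**Free rules.** Let $b=\min\{d,\lfloor\log N/\log(d+1)\rfloor\}\ge1$. The dictionary consists of $I$ and the projections onto nonempty sets of at most $b$ coordinates. It has at most $(d+1)^b\le N$ elements. Run Algorithm 1 on singleton blocks, with
$$k=\lceil\sqrt{db}\rceil,\qquad q=\lceil k/b\rceil+L,\qquad V=2qT,\qquad p=(kdT)^{-1/2}.$$
We may assume $T\ge2q$, since otherwise staying at $0$ gives regret at most $\sqrt V$.

At most $k$ coordinates have positive level. Divide them into at most $q$ batches, each having a common level and at most $b$ members. Draw a matrix $A_t$ as follows:

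- With probability $1/2$, take $2pI$.
- For each batch, of level $l$, take $2q(p_l-p)$ times its projection with probability $1/(2q)$.
- With the remaining probability, take $0$.

Feed $\hat g_t=D_t^{-1}A_tg_t$ to the algorithm. Then $\theta_{t+1}=\theta_t-A_tg_t$ has the form (2), and $\|\hat g_t\|_\infty\le2q\le\sqrt V$.

Conditionally on the past and on $g_t$, we have $\mathbb EA_t=D_t$ and $\mathbb E(A_t)_{ii}^2=2p^2+2q((D_t)_{ii}-p)^2$. Consequently
$$\mathbb E\hat g_t=g_t,\qquad\mathbb E\hat g_{t,i}^2\le2q,\qquad\mathbb E\,\hat g_t^\top D_t\hat g_t\le2pd+2q\,\mathrm{tr}(D_t-pI).$$
As $D_t\preceq D_T$, the trace terms in Lemma B.1 cancel in expectation. The expected regret on $(\hat g_t)$ is thus at most $pdT+257/(pk)+(12+3L)\sqrt V$.

The regret on $(g_t)$ exceeds that on $(\hat g_t)$ by at most
$$\sum_t\langle g_t-\hat g_t,\theta_t\rangle+\Big\|\sum_t(g_t-\hat g_t)\Big\|_\infty.$$
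The first sum has mean zero. Each coordinate $Y$ of $g_t-\hat g_t$ is conditionally centred, has variance at most $2q$, and satisfies $|Y|\le2\sqrt V$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(\pm Y/(2\sqrt V))\le e^{1/(4T)}$. The expected maximum is therefore at most $2\sqrt V(\log(2d)+1/4)$. Altogether,
$$\mathbb E\,\mathrm{Reg}_T\le C\big(\sqrt{dT/k}+\sqrt{qT}\log d\big).$$
Since $d/b\le C\kappa\log d$, both $d/k$ and $q$ are at most $C\sqrt\kappa\log d$. ∎

## C Reaching a Sparse Target Takes Time

Put $\Lambda=\log(Nd)$ and $k=\lfloor\sqrt{d\Lambda}\rfloor$, and define
$$K=\{h\in\mathbb R^d:\|h\|_\infty\le1,\ \|h\|_2\le\sqrt k\},\qquad\|v\|_K=\max_{h\in K}\langle h,v\rangle.$$
Note that $\|v\|_2\le\|v\|_K$. We write $\Pi_H$ for the orthogonal projection onto $H$, and $\sigma_i$ for singular values in decreasing order.

**Lemma C.1.** *There is an absolute constant $c_1\in(0,1)$ for which the following holds, with $\epsilon=\frac1{20}\sqrt{c_1/\log d}$. Fix a dictionary and an integer $1\le m\le c_1\sqrt{d/\Lambda}$. At least half of the $k$-subsets $S$ of $[d]$ have the following property.*

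*Fix any $a\in\mathbb R^d$. Let $z$ have uniform signs on $S$ and vanish elsewhere, and let $\xi_1,\dots,\xi_m$ be uniform in $\{\pm1\}^d$, all independently. With probability at least $1/2$, every sequence*
$$v_1=a+z,\qquad v_{t+1}=v_t-\eta_tP_{j_t}(\xi_t+h_t),\qquad\eta_t\in\mathbb R,\ j_t\in[N],\ h_t\in K,$$
*satisfies $\sum_{t=1}^m\|v_t\|_K\ge\epsilon mk$.*

The choices $\eta_t,j_t,h_t$ may depend on $z$ and on all of the noise.

*Proof.* The hypothesis gives $m\Lambda\le2c_1k$ and $mk\le c_1d$. Put $s=\lfloor2c_1k/\log d\rfloor\ge1$ and $r=\lfloor d/200\rfloor$. Then $\epsilon\le\frac1{20}\sqrt{s/k}$. Since $k\ge1/(2c_1)$, taking $c_1$ small ensures
$$k\ge400,\qquad s+2\le k/50,\qquad mk\le r/10^4.$$

**Step 1: finitely many matrices.** Let $\rho$ clip a number to $[-d,d]$ and then round it to a nearest multiple of $d^{-2}$. For each dictionary matrix, fix a singular value decomposition $P=Y\mathrm{diag}(\sigma_i)Z^\top$, and put $P^{[\eta]}=Y\mathrm{diag}(\rho(\eta\sigma_i))Z^\top$.

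Each $\rho(\eta\sigma_i)$ is monotone in $\eta$ and takes at most $2d^3+1$ values. So the matrices $P_j^{[\eta]}$ form a set $\mathcal A$ that contains $0$ and has size at most $N(2d^4+1)\le e^{5\Lambda}$. Let $\mathcal Q$ consist of the $d\times md$ matrices $[A_1,\dots,A_m]$ with $A_t\in\mathcal A$. Then $|\mathcal Q|\le e^{10c_1k}$.

If $\|x\|_2\le2\sqrt d$ and $\|\eta Px\|_2\le d$, there is $x'$ with
$$\|x'-x\|_2\le1,\qquad\|P^{[\eta]}x'-\eta Px\|_2\le3d^{-3/2}. \tag{5}$$
To obtain $x'$, multiply the $i$th coordinate of $Z^\top x$ by $\max\{1,|\eta\sigma_i|/d\}$. This moves $x$ by at most $\|\eta Px\|_2/d$ and exactly compensates for clipping. Rounding contributes at most $d^{-2}\|x'\|_2$.

**Step 2: the support.** For $Q\in\mathcal Q$, let $U_Q$ be the span of its top $2r$ left singular vectors. The numbers $\|\Pi_{U_Q}e_i\|_2^2$ lie in $[0,1]$ and have mean at most $1/100$. By (H), a uniform $k$-set $S$ satisfies
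$$\sum_{i\in S}\|\Pi_{U_Q}e_i\|_2^2\le k/50\quad\text{for all }Q\in\mathcal Q, \tag{6}$$
except with probability $e^{10c_1k-k/5000}$. This is at most $1/2$ for small $c_1$. Fix such a set $S$, and any $a$.

**Step 3: the good event.** Stack the noise as $\xi\in\{\pm1\}^{md}$. For $Q\in\mathcal Q$ and $J\subset[d]$ of size $s$, define
$$F=\mathrm{span}(a,\,e_i:i\in J),\qquad H=U_Q+F+\mathrm{span}(Q\xi).$$
Let $E$ be the span of the top $r$ right singular vectors of $\Pi_{F^\perp}Q$. We claim that with probability at least $1/2$, all pairs $(Q,J)$ satisfy
$$\|\Pi_E\xi\|_2\ge\sqrt r/2,\qquad\|\Pi_Hz\|_2\le\sqrt k/2. \tag{7}$$
By (RV), the first inequality fails with probability at most $2e^{-c_0r/4}$. For the second, condition on $\xi$. The space $H$ has at most $s+2$ dimensions beyond $U_Q$, so (6) gives $\sum_{i\in S}\|\Pi_He_i\|_2^2\le k/25$. By (RV), the failure probability is at most $2e^{-0.09c_0k}$. There are at most $|\mathcal Q|d^s\le e^{12c_1k}$ pairs, and $r\ge k\ge1/(2c_1)$. A union bound proves the claim for small $c_1$.

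**Step 4: a fast sequence contradicts (7).** Assume (7), and suppose that $\sum_t\|v_t\|_K<\epsilon mk$. Then $\|v_{t+1}-v_t\|_2\le d$ for all $t<m$, and $\|v_\tau\|_K<\epsilon k$ for some $\tau\le m$. Apply (5) to each step before $\tau$, and use zero matrices afterwards. We obtain $Q\in\mathcal Q$ and vectors $h',e$ with
$$v_\tau=a+z-Q(\xi+h')+e,\qquad\|e\|_2\le1,\qquad\|h'\|_2\le2\sqrt{mk}\le\sqrt r/50.$$

Let $J$ index the $s$ coordinates of $v_\tau$ of largest modulus, and let $w$ be $v_\tau$ with those coordinates set to zero. Sign vectors on $J$ belong to $K$, so $\|w\|_\infty\le\epsilon k/s$. If $w\ne0$, testing $v_\tau$ against $w/\max\{\|w\|_\infty,\|w\|_2/\sqrt k\}\in K$ gives
$$\|w\|_2^2\le\epsilon k\max\{\epsilon k/s,\ \|w\|_2/\sqrt k\}.$$
Hence $\|w\|_2\le\epsilon k/\sqrt s\le\sqrt k/20$, and so
$$\mathrm{dist}\big(z-Q(\xi+h'),\,F\big)\le\sqrt k/10. \tag{8}$$

Put $\sigma=\sigma_{2r}(Q)$. Since $\Pi_FQ$ has rank at most $s+1\le r$, Weyl's inequality gives $\sigma_r(\Pi_{F^\perp}Q)\ge\sigma$. By (8) and the first part of (7),
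$$1.1\sqrt k\ \ge\ \|\Pi_{F^\perp}Q(\xi+h')\|_2\ \ge\ \sigma\|\Pi_E(\xi+h')\|_2\ \ge\ \sigma\sqrt r/4.$$
It follows that $\mathrm{dist}(Qh',U_Q)\le\sigma\|h'\|_2\le\sqrt k/10$. Together with (8), this gives $\mathrm{dist}(z,H)\le\sqrt k/5$. But the second part of (7) gives $\mathrm{dist}(z,H)\ge\sqrt{3k}/2$, a contradiction. ∎

## D Proofs of Theorem 5.1 and the Lower Bound in Theorem 4.2

**Theorem 5.1.** Draw a uniform $k$-set $S$ and uniform signs $z$ on it. Put $\theta_*=-z/k$ and $\ell(\theta)=\frac12\|\theta-\theta_*\|_K$. At $\theta_t$ the oracle returns $g_t=(h_t+\xi_t)/2$, where $h_t\in K$ maximises $\langle h,\theta_t-\theta_*\rangle$ and $\xi_t$ is a fresh uniform sign vector. This is an unbiased subgradient in $[-1,1]^d$.

Condition on the dictionary and on $\theta_1$. The vectors $v_t=k\theta_t+z$ have the form in Lemma C.1, with $a=k\theta_1$ and $m=T$. Moreover $\ell(\theta_t)-\ell(\theta_*)=\|v_t\|_K/(2k)$. With probability at least $1/4$ the cumulative excess loss is therefore at least $\epsilon T/2$, and it is always nonnegative. ∎

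**Theorem 4.2, lower bound.** Fix the optimiser's seed. The adversary below does not use it, and all expectations are finite sums over the adversary's coins. Put
$$\gamma=\epsilon/4,\qquad m=\big\lfloor\min\{c_1\sqrt{d/\Lambda},\ \gamma^2T/2\}\big\rfloor.$$
We will use $\Lambda\le C\log(2N)\log d$. If $m=0$, then $\kappa\le C\log d$ or $T\le C\log d$, and the basic bound suffices. Otherwise choose $S$ as in Lemma C.1, and set
$$n_*=\lfloor T/m\rfloor,\qquad R=\gamma m\sqrt{n_*},\qquad\mu=\frac1{kR},\qquad\lambda=\gamma\mu m.$$
Since $n_*\ge T/(2m)\ge\gamma^{-2}$, we have $R\ge m$.

Divide time into epochs of $m$ rounds. Let $X_n$ be the sum of all gradients in the first $n$ epochs, with the coordinates outside $S$ set to zero. In epoch $n$ the adversary draws fresh signs $z$ on $S$. In each round of the epoch it draws fresh noise $\xi_t$ and plays $g_t=(h_t+\xi_t)/2$, where
$$v_t=\frac{\theta_t+\mu X_{n-1}}\lambda+z,\qquad h_t\in\arg\max_{h\in K}\langle h,v_t\rangle.$$
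Conditionally on earlier epochs, these $v_t$ have the form in Lemma C.1. Since $\xi_t$ is independent of $v_t$, summing over the epoch gives
$$\mathbb E\sum_t\langle g_t,v_t\rangle=\frac12\,\mathbb E\sum_t\|v_t\|_K\ge\gamma mk.$$

Consider the potential $\Phi_n=\sum_{t\le nm}\langle g_t,\theta_t\rangle+\frac\mu2\|X_n\|_2^2$. With $\Delta=X_n-X_{n-1}$,
$$\Phi_n-\Phi_{n-1}=\lambda\sum_t\langle g_t,v_t\rangle-\lambda\langle\Delta,z\rangle+\frac\mu2\|\Delta\|_2^2\ \ge\ \lambda\sum_t\langle g_t,v_t\rangle-\frac{\lambda^2k}{2\mu}.$$
The conditional expected increase is thus at least $\gamma^2\mu m^2k/2=R/(2n_*)$.

Put $x_n=\|X_n\|_2/\sqrt k$. Let $\nu$ be the first epoch with $x_n\ge R/2$, or $n_*$ if there is none. After epoch $\nu$ the adversary plays zero gradients. Optional stopping gives
$$\mathbb E\Phi_\nu\ge\frac{R\,\mathbb E\nu}{2n_*}\ge\frac R2\Pr[\nu=n_*].$$
Since $\|\sum_tg_t\|_\infty\ge x_\nu$,
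$$\mathrm{Reg}_T\ge\Phi_\nu+x_\nu-\frac{x_\nu^2}{2R}.$$
Each epoch changes $x_n$ by at most $m\le R$, so $x_\nu\le3R/2$. Hence $x_\nu-x_\nu^2/(2R)$ is always nonnegative, and it is at least $3R/8$ when $\nu<n_*$. We conclude that
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{3R}8\ge c\gamma\sqrt{mT}\ge c\min\Big\{\frac T{\log d},\ \Big(\frac d\Lambda\Big)^{1/4}\sqrt{\frac T{\log d}}\Big\}.$$
Finally, $m\ge1$ implies $d\ge\log(2N)$, so $d/\Lambda\ge c\kappa/\log d$. This gives the stated bound. ∎
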